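\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof that dual prices are core-stable\\ in linear origin--destination capacity auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the origin--destination auction of Cs\'aji and Csercsik, which allocates divisible network capacity by a linear program and prices it by the multipliers of the flow-conservation constraints. Their main theorem says that any optimal allocation, priced by any optimal dual solution, is a core outcome, whether or not opposite flows are netted. We prove this theorem by making two substitutions in a single inequality, the Lagrangian bound. Cancelling a bidder's accepted bids while keeping its flows gives individual rationality. Adding the outsiders' accepted bids, without their flows, to the optimum of a coalition shows that the coalition cannot block. The proof needs no complementary slackness, no competitive equilibrium and no distinction between the two capacity conventions.

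\medskip\noindent
\emph{Keywords:} Auctions, Network flows, Core, Nodal pricing, Lagrangian relaxation
\end{abstract}

\section{Introduction}

\subsection{Motivation and background}

An auction of pipeline capacity is unstable if the auctioneer and some of the shippers would gain by discarding its outcome and trading among themselves. Outcomes that admit no such deviation form the core, and the Vickrey--Clarke--Groves (VCG) rule does not always select one \citep{DM08}.

\citet{CC26} study this issue for an auction with \emph{origin--destination} (OD) bids, which name the endpoints of a shipment and leave its route to a linear winner-determination problem (WDP). They charge for each shipment its source price plus the difference between the dual potentials of its endpoints. Their main theorem (Theorem~23) states that this rule is core-stable, even when access to the sources differs between bidders.

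Their proof writes out one dual program for each of two capacity conventions. Using eleven families of complementary-slackness equations, it shows that the allocation maximises every bidder's surplus and the network's profit. The core inequalities are then derived from these optimality properties. We show that all of these intermediate steps can be omitted.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{The general model (Section~\ref{sec:dual}).} We prove the dual-pricing theorem for every optimal allocation, every optimal dual and both conventions (Theorem~\ref{thm:core}). The observation behind the proof is that a bidder's payoff equals the Lagrangian of the vector that accepts its bids and ships nothing. Each core inequality is then the Lagrangian bound at one explicit point. The only result quoted is strong duality for linear programs. Scaling the flows in the same bound also recovers the fact that the auctioneer earns the congestion rent (Proposition~\ref{prop:rent}).

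\item \textbf{The restricted model (Section~\ref{sec:restricted}).} \citet[Proposition~16]{CC26} also prove that VCG is core-stable when sources are open, their prices are the same for all bidders, and bidders are indifferent between them. For completeness we give a short proof of this too. Its method is classical and we claim no novelty for it.
\end{enumerate}

Sections~\ref{sec:model}--\ref{sec:general} fix the model and the notation, Sections~\ref{sec:dual} and~\ref{sec:restricted} contain the proofs, and Section~\ref{sec:discussion} compares the main proof with the earlier arguments.

\subsection{Related work}

There are two established ways to pass from dual solutions to the core. The first goes through competitive equilibrium, as in the package assignment model of \citet{BO02}. \citet{CC26} take this route. So do \citet{KK18}, whose result is the closest earlier one: under strong duality, locational marginal pricing in electricity markets is core-selecting.

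The second way is that of \citet{Owen75}, following \citet{SS71} and extended by \citet{KZ82} and \citet{DS84}. Each player receives the dual value of the resources it owns, and weak duality for each coalition's program gives the core inequalities. This yields a core point in the OD auction. A further argument is needed to identify that point with the outcome of the nodal payments.

The inequality from which we start is the standard bound of Lagrangian relaxation \citep[see, e.g.,][]{Everett63}. Our contribution is the choice of the points at which it is evaluated, for which we know no earlier source. The cycle exchange in Section~\ref{sec:restricted} comes from the theory of substitute arcs in network flows \citep{GP81,GV85}, and the step from submodularity to the core is due to \citet{AM02}.

\section{Network model}\label{sec:model}

The model is that of \citet{CC26}. In a finite directed graph $(N,E)$, each pipe $a$ is represented by two opposite arcs $a^+$ and $a^-$. Arc $e$ has a finite capacity $\bar q_e\ge0$ and a unit transfer cost $c^t_e\ge0$. We write $\delta^+(n)$ and $\delta^-(n)$ for the arcs leaving and entering node $n$. The set $I$ of bidders is finite. Bidder $i$ consumes at node $n_i$ and can buy at unit price $c^s_{o,i}\ge0$ from each source $o$ accessible to it.

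Under the \emph{directed-arc} convention, capacities and transfer costs apply to the total flow on each arc. Under \emph{netting}, they apply to what remains after opposite flows in a pipe are offset.

\section{Preliminaries: core and duality}\label{sec:prelim}

Let an allocation have value $V_i$ to bidder $i$ and total source and transfer cost $K$. Its \emph{welfare} is $\sum_iV_i-K$. Given payments $p_i$, the payoffs of the bidders and of the auctioneer are
\[
 u_i=V_i-p_i,\qquad u_0=\sum_{i\in I}p_i-K,
\]
because the costs are passed on to suppliers and pipeline operators. The payoffs therefore sum to the welfare. Let $w(S)$ be the largest welfare that the auctioneer can achieve with the bidders in $S\subseteq I$. Coalitions without the auctioneer have value zero.

\begin{definition}[Core]
An outcome belongs to the \emph{core} if its payoffs are nonnegative, sum to $w(I)$, and satisfy $u_0+\sum_{i\in S}u_i\ge w(S)$ for all $S\subseteq I$.
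\end{definition}

For a welfare-maximising allocation we have $u_0=w(I)-\sum_{i\in I}u_i$. The outcome is then in the core exactly when
\begin{equation}\label{eq:core}
 u_i\ge0\quad(i\in I)
 \qquad\text{and}\qquad
 w(S)+\sum_{i\in I\setminus S}u_i\le w(I)\quad(S\subseteq I).
\end{equation}
Since $w(\emptyset)=0$, the condition $u_0\ge0$ is the case $S=\emptyset$.

We use strong duality in the following form \citep[Section~7.4]{Schrijver86}. If the first of the programs
\begin{equation}\label{eq:lp}
 \max\{\gamma\cdot x: Rx=0,\ Mx\le h,\ x\ge0\},\qquad
 \min\{\eta\cdot h: R^{\top}\pi+M^{\top}\eta\ge\gamma,\ \eta\ge0\}
\end{equation}
is feasible and has a bounded objective, then both optima are attained and they are equal.

\section{The general model: OD bidding and winner determination}\label{sec:general}

\subsection{The OD bidding language}

Bidder $i$ reports a total cap $Q^T_i\ge0$ and a finite set $\mathcal B_i$ of licences. A licence $b=(o_b,q_b,v_b)$ asks for at most $q_b\ge0$ units to be carried from an accessible source $o_b$ to $n_i$, and values each unit at $v_b\ge0$. The admissible accepted quantities and their value are
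\[
 P_i=\Bigl\{d_i=(d_b)_{b\in\mathcal B_i}: 0\le d_b\le q_b,\ \sum_{b\in\mathcal B_i}d_b\le Q_i^T\Bigr\},
 \qquad V_i(d_i)=\sum_{b\in\mathcal B_i}v_bd_b .
\]

\subsection{General winner determination}

The variable $x$ of the WDP consists of the accepted quantities $d$ and the \emph{flow variables}. These are the flows $f_{i,e}$ of the individual bidders and, under netting, an additional variable $g_e$ for each arc. The \emph{load} $\ell_e(x)$ of arc $e$ is $\sum_if_{i,e}$ under the directed-arc convention. Under netting it is $g_e$, and one imposes
\begin{equation}\label{eq:net}
 \sum_{i\in I}(f_{i,a^+}-f_{i,a^-})=g_{a^+}-g_{a^-}\qquad\text{for every pipe }a.
\end{equation}
The welfare, and the shortfall of bidder $i$ at node $n$, are the linear functions
\begin{align*}
 W(x)&=\sum_{i\in I}\sum_{b\in\mathcal B_i}(v_b-c^s_{o_b,i})\,d_b-\sum_{e\in E}c^t_e\,\ell_e(x),\\
 r_{i,n}(x)&=\sum_{b\in\mathcal B_i}\bigl(\mathbf 1[n=n_i]-\mathbf 1[n=o_b]\bigr)d_b
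   +\sum_{e\in\delta^+(n)}f_{i,e}-\sum_{e\in\delta^-(n)}f_{i,e}.
\end{align*}
The WDP maximises $W(x)$ subject to three groups of constraints.
\begin{description}
\item[Conservation.] $r_{i,n}(x)=0$ for all $i$ and $n$.
\item[Bid constraints.] $d_i\in P_i$ for all $i$.
\item[Network constraints.] The flow variables are nonnegative, $\ell_e(x)\le\bar q_e$ for all $e$, and \eqref{eq:net} holds under netting.
\end{description}
The value $w(S)$ is the optimum when $d_i$ and $f_i$ are fixed at zero for $i\notin S$. It is attained, since $x=0$ is feasible and $W\le\sum_bv_bq_b$ on the feasible set.

Let $\Omega$ be the set of vectors that satisfy the bid and network constraints, but not necessarily conservation. The network constraints do not involve $d$, and each bid constraint involves only one $d_i$. Hence
\begin{equation}\label{eq:swap}
 \text{a vector of $\Omega$ stays in $\Omega$ when any $d_i$ is replaced by another element of $P_i$.}
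\end{equation}

\section{Dual (nodal) pricing}\label{sec:dual}

\subsection{The rule}

The WDP for $I$ has the form \eqref{eq:lp}, with $\gamma\cdot x=W(x)$, $Rx=r(x)$ and $\Omega=\{x\ge0:Mx\le h\}$. Here each equation \eqref{eq:net} is written as two inequalities, which merely expresses its free multiplier as a difference of two nonnegative ones. Given an optimal allocation $x^\star$ and an optimal dual solution $(\pi^\star,\eta^\star)$, the rule of \citet{CC26} charges bidder $i$
\begin{equation}\label{eq:pay}
 p_i=\sum_{b\in\mathcal B_i}\bigl(c^s_{o_b,i}+\pi^\star_{i,n_i}-\pi^\star_{i,o_b}\bigr)d_b^\star .
\end{equation}

\subsection{Core-stability}

\begin{remark}[Intuition]
Imagine that shortfalls could be bought, and surpluses sold, on an outside market at the prices $\pi^\star$. By duality, this option cannot raise welfare above $w(I)$. It does, however, let any bidder obtain its auction payoff without using a pipe, by selling at its inlets and buying at its sink. A coalition can thus have the entire network while everyone else keeps their payoff, and the total is still at most $w(I)$.
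\end{remark}

\begin{theorem}[Cs\'aji and Csercsik]\label{thm:core}
Consider the general model with either capacity convention. For every optimal solution $x^\star$ of the WDP and every optimal solution $(\pi^\star,\eta^\star)$ of its dual, the allocation $x^\star$ with the payments \eqref{eq:pay} is in the core.
\end{theorem}

\begin{proof}
The linear function $L(x)=W(x)-\pi^\star\cdot r(x)$ agrees with $W$ wherever conservation holds. By dual feasibility and strong duality,
\begin{equation}\label{eq:bound}
 L(x)\le\eta^\star\cdot Mx\le\eta^\star\cdot h=w(I)\qquad\text{for all }x\in\Omega .
\end{equation}
Let $z_i$ be the vector with $d_i=d_i^\star$ and with all other coordinates, including all flows, equal to zero. Then
\[
 L(z_i)=\sum_{b\in\mathcal B_i}\bigl(v_b-c^s_{o_b,i}-\pi^\star_{i,n_i}+\pi^\star_{i,o_b}\bigr)d^\star_b=u_i .
\]
Let $x^S$ be an optimal allocation for $S\subseteq I$. The vector $x^\star-z_i$ replaces $d_i^\star$ by $0$, and $x^S+\sum_{i\in I\setminus S}z_i$ replaces $0$ by $d_i^\star$ for each bidder outside $S$. Both lie in $\Omega$ by \eqref{eq:swap}. Substituting them in \eqref{eq:bound} gives
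\[
 w(I)-u_i\le w(I)\qquad\text{and}\qquad w(S)+\sum_{i\in I\setminus S}u_i\le w(I),
\]
which is \eqref{eq:core}.
\end{proof}

\subsection{The congestion rent}

In the course of their proof, \citet{CC26} also compute the auctioneer's payoff. Theorem~\ref{thm:core} did not need this formula, but the same method yields it.

\begin{proposition}[Congestion rent]\label{prop:rent}
In the setting of Theorem~\ref{thm:core}, let $\lambda^\star_e$ be the entry of $\eta^\star$ belonging to the constraint $\ell_e(x)\le\bar q_e$. Then $u_0=\sum_{e\in E}\lambda^\star_e\bar q_e$.
\end{proposition}

\begin{proof}
For $t\ge0$, obtain $x_t$ from $x^\star$ by multiplying all flow variables by $t$. Then $x_t$ satisfies every constraint of $\Omega$ except possibly the capacities. Repeating \eqref{eq:bound} while retaining the slack of the capacity rows gives
\[
 \varphi(t):=L(x_t)+\lambda^\star\cdot\bigl(\bar q-\ell(x_t)\bigr)\le w(I)\qquad(t\ge0).
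\]
Also $\varphi(1)\ge L(x^\star)=w(I)$. The affine function $\varphi$ thus has an interior maximum, so it is constant. Since $x_0=\sum_{i\in I}z_i$, we get $w(I)=\varphi(0)=\sum_{i\in I}u_i+\lambda^\star\cdot\bar q$. Hence $u_0=\lambda^\star\cdot\bar q$.
\end{proof}

\subsection{An illustrative example}

\begin{example}[Series network]
In Example~19 of \citet{CC26}, the path $1\to2\to3$ has unit capacities and all costs are zero. Bidders $X$, $Y$ and $Z$ each offer $2$ for one unit, on $1\to3$, $1\to2$ and $2\to3$ respectively. Serving $Y$ and $Z$ gives $w(I)=4$. One optimal dual has potentials $(0,1,2)$ for every bidder, so $u_Y=u_Z=1$, $u_X=0$ and $u_0=2$.

For $S=\{X\}$, the proof gives both arcs to $X$ and also accepts the bids of $Y$ and $Z$, without shipping anything for them. This vector respects all bid and network constraints. Its accepted bids are worth $6$ and its shortfalls cost $2$, so $L=4=w(I)$. Thus \eqref{eq:bound} is tight, and so is the core inequality $u_0+u_X\ge w(\{X\})=2$.
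\end{example}

\section{The restricted model: core-stable VCG}\label{sec:restricted}

In the restricted model every source $o$ is open to all bidders at one price $c^s_o$, and a licence $(q_b,v_b)$ names no inlet. All bidders share a single-commodity flow. Netting then changes nothing, because substituting \eqref{eq:net} into the conservation equations leaves the directed-arc program in the variables $g$.

We write the restricted WDP of \citet[Section~5.4]{CC26} as a circulation problem. Give each $e\in E$ the weight $-c^t_e$. Add a node $\sigma$ and, for each source $o$, an uncapacitated arc $(\sigma,o)$ of weight $-c^s_o$. For each bidder $i$, add a node $t_i$, one arc $(n_i,t_i)$ of capacity $q_b$ and weight $v_b$ per licence, and a \emph{return arc} $(t_i,\sigma)$ of capacity $Q^T_i$ and weight $0$. Then $w(S)$ is the maximum weight of a feasible circulation that vanishes on the return arcs of bidders outside $S$.

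VCG chooses an optimal allocation and leaves bidder $i$ the payoff $m_i=w(I)-w(I\setminus\{i\})$. We use the fact that a nonnegative circulation is a sum of nonnegative flows on simple directed cycles \citep[Section~3.5]{AMO93}.

\begin{proposition}[Cs\'aji and Csercsik]\label{prop:vcg}
In the restricted model, $w$ is monotone and submodular. The VCG outcome is in the core, and no core outcome gives any bidder a larger payoff.
\end{proposition}

\begin{proof}
Enlarging $S$ removes constraints, so $w$ is monotone. For $A,B\subseteq I$, let $x$ and $y$ be optimal for $A\cup B$ and $A\cap B$. Reverse the arcs on which $x-y$ is negative and decompose the resulting nonnegative circulation into simple cycles. Let $z$ be the sum, in the original orientation, of the cycle flows that use a return arc of $A\setminus B$. On each arc, $y+z$ and $x-z$ lie between $x$ and $y$. They are therefore feasible circulations that vanish on the return arcs outside $A\cup B$.

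The return arcs of $A\setminus B$ and $B\setminus A$ were not reversed, since $y$ vanishes on them. They all enter $\sigma$, so a simple cycle uses at most one of them. Hence $z=x$ on those of $A\setminus B$, and $z=0$ on those of $B\setminus A$. Thus $y+z$ is admissible for $A$ and $x-z$ for $B$. Adding their weights gives $w(A)+w(B)\ge w(A\cup B)+w(A\cap B)$.

Monotonicity gives $m_i\ge0$. Remove the bidders outside $S$ from $I$ one at a time. By submodularity, removing $i$ lowers $w$ by at least $m_i$, so \eqref{eq:core} holds for the VCG payoffs. Finally, \eqref{eq:core} with $S=I\setminus\{i\}$ shows that $u_i\le m_i$ throughout the core.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:core} shares strong duality with both established arguments. Each of them, however, needs an intermediate result that it does not.

The equilibrium argument introduces a surplus-maximisation problem for every bidder and a profit-maximisation problem for the network. It proves that $x^\star$ solves them all, either by complementary slackness or by separating the Lagrangian in \eqref{eq:bound}. It then adds the resulting inequalities over a coalition. Evaluating \eqref{eq:bound} at $x^S+\sum_{i\in I\setminus S}z_i$ replaces both the separation and the recombination.

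Owen's argument restricts the dual solution to the program of each coalition and applies weak duality there. The payoff it assigns to bidder $i$ is $\sum_bq_b\alpha^\star_b+Q_i^T\beta^\star_i$, where $\alpha^\star$ and $\beta^\star$ are the multipliers of the bid caps. The potentials do not appear in it, because the conservation equations have right-hand side zero. One must still show that this payoff equals $V_i(d_i^\star)-p_i$, which takes the dual constraints of the variables $d_b$ and three families of complementary-slackness equations. Our proof treats the payments \eqref{eq:pay} directly and never forms the dual of a coalition's program.

Since complementary slackness is not used, the proof also applies to inexact solutions. Suppose that $x^\star$ and $(\pi^\star,\eta^\star)$ are only feasible, with duality gap $\varepsilon=\eta^\star\cdot h-W(x^\star)$. The right-hand side of \eqref{eq:bound} becomes $W(x^\star)+\varepsilon$, and the payoffs sum to $W(x^\star)$. The same two substitutions give $u_i\ge-\varepsilon$ for all $i\in I$ and $u_0+\sum_{i\in S}u_i\ge w(S)-\varepsilon$ for all $S\subseteq I$.

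\section{Conclusion}

In the linear OD auction, conservation is the only constraint that links accepted bids to flows. Once it is priced by an optimal dual, a bidder's accepted bids can be removed or inserted with the flows left as they are, and the Lagrangian changes by exactly that bidder's payoff. Removal gives individual rationality, and insertion rules out blocking coalitions.

\end{document}
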